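\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\hold}{\mathrm{hold}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\cP}{\mathcal{P}}

\title{Area Protection under a Time Limit by Retreating Defenders\\[1ex]
\large a flow theorem for mobile blocking agents and a conditional approximation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} area protection, adversarial path-finding, multi-stage allocation, cuts over time, minimum-cost flow, bicriteria approximation

\begin{abstract}
We study how long an outnumbered team of mobile defenders can keep a swarm of attackers away from its targets. The setting is the area protection problem of Ivanov\'a and Surynek: agents block one another on a graph, and the defenders do not know which attacker has which target. We show that the answer is governed by minimum-cost flows. Each defender receives one path of such a flow and retreats along it on a fixed timetable.

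Suppose that the defenders choose their initial vertices and that every free vertex next to the swarm has an adjacent attacker of its own. If $1/\alpha+1/\beta\le1$, then $\lfloor\alpha d\rfloor$ retreating defenders hold out at least $1/\beta$ times as long as the best adaptive strategy for $d$ defenders. If $1/\alpha+1/\beta>1$, such an approximation is NP-hard on general graphs under the Small Set Expansion Hypothesis. For arbitrary positions of attackers on a 4-connected grid, the guarantee holds with four times as many defenders.

We extend the strategy to teams that start in two separated camps, at the price of a head start and an additive loss that depend only on the camp radius and the number of defenders. For attackers in a deep formation we also approximate the number of captured targets, with extra defenders and slack in the time limit. Mobility is essential: on some grids with $n$ cells, one retreating defender holds out $\Omega(n^{1/5})$ times longer than $\Theta(n^{1/5})$ stationary ones.
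\end{abstract}

\section{INTRODUCTION}

The \emph{Area Protection Problem} (APP) \cite{IS17} is a game of two teams on a graph. Every \emph{attacker} wants to reach a target vertex of its own. The \emph{defenders} cannot remove or push an attacker, so their only tool is to stand in its way. Ivanov\'a and Surynek showed that APP is PSPACE-hard. They proposed heuristics that send each defender to one vertex, preferably in a bottleneck of the map, and tested them under a time limit against up to ten times as many attackers. They left \emph{multi-stage} strategies, in which defenders are sent to new vertices during the game, for future work.

A team that can close all bottlenecks in time has no need to move again. In this work we ask what a team can achieve when it is too small for that. It must then give up ground, and the questions are where to stand, for how long, and where to go next.

Our contribution is a polynomial-time multi-stage strategy and a proof that no strategy is much better. Let $c_j$ be the least total length of $j$ disjoint paths from the vertices next to the attackers to the targets, and put $R(k)=c_{k+1}-c_k-1$. Let $\hold(d)$ be the number of rounds for which $d$ freely placed defenders can protect all targets under optimal play. If each of the vertices next to the attackers has an adjacent attacker of its own, then
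\begin{equation}\label{eq:main}
R(d)\;\le\;\hold(d)\;\le\;\frac{j}{j-d}\,R(j-1)\qquad\text{for every } j>d
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:retreat}). For arbitrary positions in a graph of maximum degree $\Delta$, the last term becomes $R(\Delta(j-1))$. The lower bound is attained by a \emph{retreat} that never needs to observe the attackers. With $j=2d$, inequality~\eqref{eq:main} says that $2d-1$ retreating defenders last at least half as long as any $d$ defenders.

Under the Small Set Expansion Hypothesis, improving the trade-off in~\eqref{eq:main} at any point is NP-hard on general graphs (Theorem~\ref{thm:hard}). This gives the exact approximation threshold $1/\alpha+1/\beta=1$, where $\alpha$ is the factor in the number of defenders and $\beta$ is the factor in time.

We then adapt the retreat in two ways. Theorem~\ref{thm:camps} treats given initial positions in two separated camps, using a head start that does not depend on the size of the map. Theorem~\ref{thm:loss} treats the number of captured targets for freely placed defenders. It loses constant factors in captures, defenders and time when the attackers stand in a formation of bounded width and of depth proportional to the time limit. Finally, Theorem~\ref{thm:grid} shows that stationary defenders can be polynomially worse in number and in time simultaneously.

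\subsection{Related Works}

APP descends from adversarial cooperative path-finding \cite{IS14}, in which the two teams have symmetric goals. We know of no earlier strategy for time-limited APP with an approximation guarantee. In guarding games \cite{FGHMVW11,SV14}, cops protect a region from one intruder by the threat of capture. Giving each pursuer one shortest path is a classical idea of Aigner and Fromme \cite{AF84}. Their cop follows the projection of a single robber, whereas our defenders face any number of opponents.

Our main tool is due to Ford and Fulkerson \cite{FF58}. From the dual of a minimum-cost flow they constructed a minimum \emph{cut over time}, which closes each of certain parts of a network for an interval of time. The moving cuts of \cite{HWZ20} are closely related \cite{EGP26}. In these works a cut is a certificate, and nobody has to travel from one of its intervals to the next. The new observation behind our strategy is that the cut of Ford and Fulkerson can be staffed by agents of unit speed, one for each flow path, who are never obstructed.

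Placing stationary defenders is the length-bounded vertex cut problem \cite{BEHKKPSS10}. Lee \cite[Theorem 1.3]{Lee17} proved under the Unique Games Conjecture that it has no constant-factor approximation, even if both the size of the cut and the length bound are relaxed. Thus allowing the defenders to move makes the problem easier to approximate.

We also use a hardness result of Manurangsi \cite{Man17} and the confluent flow theorem of Chen et al.\ \cite{CKLRSV07}. Lemma~\ref{lem:deploy} is a variant, with individual deadlines, of a bound of Yu and LaValle \cite{YL12} for interchangeable agents. Comparing the arrival times of the two sides is a familiar device, used for instance for blocking a fire in a network \cite{CCM14}. Putting a price on abandoned targets follows the treatment of unbalanced cuts in \cite{HKPS05}.

\subsection{The Delay Problem}

As in \cite{IS17}, the defenders know the set of targets but not their assignment to attackers. Success is measured for the worst assignment and the best play of the attackers. We consider two objectives:
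\begin{enumerate}
\item maximize the time until the first target is captured;
\item minimize the number of targets captured within a given time limit.
\end{enumerate}
The second is the quantity measured in the experiments of \cite{IS17}. The defenders choose their initial vertices, except in Section~\ref{sec:camps}, where these vertices are given.

\section{PRELIMINARIES}

The map is an undirected graph $G=(V,E)$. The attackers initially occupy a set $A\subseteq V$. The targets form a set $T\subseteq V\setminus A$, and a bijection $\delta\colon A\to T$ assigns them to attackers. A target is \emph{captured} when its own attacker steps on it.

In each \emph{round} the attackers move first and then the defenders. In a move of a team, each of its agents waits or crosses one edge. No two agents may end on the same vertex or exchange places along an edge. An agent may enter a vertex that a teammate is just leaving. \emph{Time} $s$ refers to the configuration after $s$ rounds. A strategy of the defenders is a function of the positions observed so far and does not depend on $\delta$.

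\begin{definition}
The defenders \emph{hold} for $\tau$ rounds if no target is captured in the first $\tau$ rounds, for every assignment and every play of the attackers. We write $\hold(d)$ for the supremum of such $\tau$ over all strategies of at most $d$ defenders that choose their initial vertices in $V\setminus A$.
\end{definition}

Holding is the same as keeping every attacker off every target. Indeed, a play in which an attacker steps on some target contains a capture for a suitable $\delta$.

\begin{definition}
We write $\loss(d,\tau)$ for the least $K$ such that at most $d$ freely placed defenders can ensure that at most $K$ targets are captured in the first $\tau$ rounds.
\end{definition}

An \emph{entry} is a vertex outside $A$ with a neighbor in $A$. The next definition measures how many entries the attackers can use at once.

\begin{definition}
A \emph{formation} of \emph{width} $\lambda$ and \emph{depth} $h$ gives each entry a \emph{queue}, which is a path of $h$ vertices of $A$ whose first vertex is adjacent to the entry. It also divides the entries into $\lambda$ classes so that the queues in each class are pairwise disjoint.
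\end{definition}

In a graph of maximum degree $\Delta$ there is always a formation of width $\Delta$ and depth one: give each entry an adjacent attacker, and put the entries of the same attacker into different classes. A band of $h$ full rows along one side of a grid has width one and depth $h$. A solid rectangle with sides at least $2h$ has width two and depth $h$.

\paragraph{Routes.}
Let $a(v)$ be the distance from $A$ to $v$. Fix a region $U\supseteq A$ that the defenders concede and a set $T'\subseteq T\setminus U$ that they protect. Unless stated otherwise, $U=A$ and $T'=T$.

For a vertex $v\notin U$ adjacent to $U$, let $o(v)$ be the least value of $a(u)$ over its neighbors $u\in U$. A path $P$ in $G-U$ that starts at such a vertex $v$ and has $|P|$ vertices has \emph{length}
\[
\ell(P)=o(v)+|P|.
\]
It is a \emph{route} if it ends in $T'$. For $U=A$, a route leads from an entry to a target, and $\ell(P)=|P|$.

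Let $c_j$ be the least total length of $j$ vertex-disjoint routes, with $c_0=0$, and let
\[
R(k)=c_{k+1}-c_k-1 .
\]
We put $R(k)=\infty$ if there are no $k+1$ disjoint routes. The numbers $c_j$ are costs of minimum-cost flows, so they are computable in polynomial time and $R$ is non-decreasing \cite{AMO93}. Every route in a cheapest family of $k+1$ disjoint routes has length at most $R(k)+1$, because the other $k$ routes have total length at least $c_k$.

\paragraph{Prices.}
A \emph{$q$-packing} is a family of routes with distinct last vertices that uses each vertex at most $q$ times. It is \emph{optimal for the horizon} $H\in\mathbb{N}$ if it maximizes $\Phi=\sum_{P}(H-\ell(P))$. This is a minimum-cost flow problem. Each vertex outside $U$ has capacity $q$ and cost one, entering at $v$ costs $o(v)$, and each target in $T'$ has an exit of capacity one and cost $-H$.

By flow duality \cite{AMO93}, we can compute an optimal $q$-packing $\cP$ and non-negative integer \emph{prices} $x_v$ for $v\notin U$ and $y_t$ for $t\in T'$ such that
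\begin{align}
&\ell(P)+x(P)+y_t\ge H\quad\text{for every route $P$ ending in $t$, with equality if $P\in\cP$,}\label{eq:dual}\\
&\Phi=q\sum_v x_v+\sum_t y_t.\label{eq:value}
\end{align}
Here $x(P)$ is the sum of $x_v$ over the vertices of $P$. For $q=1$ the capacities of the exits are redundant, and we take $y=0$. Then $\sum_v x_v=\Phi=\sum_{P\in\cP}x(P)$, so $x$ vanishes outside the routes of $\cP$.

\section{THEORETICAL PROPERTIES}

We first bound what any defense can achieve, and then what can be computed efficiently. Section~\ref{sec:alloc} gives the matching strategy.

\subsection{Attacks by Convoys}

A \emph{track} consists of a queue and a tree in $G-A$ rooted at its entry, in which $q\le h$ targets are marked. Give the root depth $1$ and the vertices of the queue depths $0,-1,\dots$. Order the marked targets by non-increasing depth, and assign the $i$-th of them to the $i$-th attacker in the queue. These attackers form a \emph{convoy}. In an \emph{advance} of the convoy, every member that has not arrived takes one step along the track towards its target.

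The moving members are at distinct depths. A member that has arrived does not obstruct the later ones, since their targets are no deeper. Hence an advance is legal whenever no defender is on the track. If the marked targets have depth at most $D$, the convoy captures all of them within $D+q-1$ advances.

\begin{lemma}\label{lem:convoy}
Consider pairwise disjoint tracks whose convoys need at most $B$ advances each. The attackers have an assignment and a strategy such that, against any $d$ defenders and for every $\theta\ge B$, at most $d\theta/(\theta-B+1)$ convoys are unfinished after $\theta$ rounds.
\end{lemma}
\begin{proof}
Each convoy advances in every round that starts with no defender on its track. All other attackers wait. At most $d$ tracks are blocked in one round, and an unfinished convoy has been blocked in at least $\theta-B+1$ rounds.
\end{proof}

\begin{theorem}\label{thm:upper}
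If the attackers have a formation of width $\lambda$, then for all integers $j>d$,
\[
\hold(d)\le\frac{j}{j-d}\,R\bigl(\lambda(j-1)\bigr).
\]
\end{theorem}
\begin{proof}
Let $k=\lambda(j-1)$ and assume that $B=R(k)+1$ is finite. There are $k+1$ disjoint routes of length at most $B$, and $j$ of them start at entries of the same class. Together with their queues they form $j$ disjoint tracks, each with one marked target.

Suppose that $d$ defenders hold for $\theta$ rounds. If $\theta<B$, the bound is clear. Otherwise Lemma~\ref{lem:convoy} gives $j(\theta-B+1)\le d\theta$, that is, $(j-d)\theta\le jR(k)$.
\end{proof}

\subsection{Hardness of Approximation}

Fix rational numbers $\alpha,\beta\ge1$. An input of the problem $\textsc{Gap}(\alpha,\beta)$ is an APP instance with a formation of width one, together with positive integers $d$ and $\tau$. The task is to distinguish
\[
\hold(d)\ge\beta\tau\qquad\text{from}\qquad\hold(\lfloor\alpha d\rfloor)<\tau .
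\]

We use the Small Set Expansion Hypothesis (SSEH) of \cite{RS10} only through the following consequence \cite[Lemma 4]{Man17}. Under SSEH, for every $\varepsilon>0$ it is NP-hard to distinguish two kinds of hypergraphs. In the first kind, the vertices can be split into two halves, each containing at least a $1/2-\varepsilon$ fraction of the hyperedges. In the second kind, every set of at most half of the vertices contains at most an $\varepsilon$ fraction of the hyperedges. We need a version with many parts.

\begin{lemma}\label{lem:parts}
Assume SSEH, and fix $Q=2^p$ with $p\ge1$ and $\eta>0$. Given a symmetric relation $\sim$ on an $n$-element set $W$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[\textup{(Y)}] There are disjoint parts $C_1,\dots,C_Q\subseteq W$ of equal size that cover all but at most $\eta n$ elements, and no two elements of different parts are related.
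\item[\textup{(N)}] Whenever $X,Y\subseteq W$ both have more than $\eta n$ elements, some $u\in X$ and $v\in Y$ are related.
\end{itemize}
\end{lemma}
\begin{proof}
Take a hypergraph as above with $\varepsilon=\eta/(2p)$. Let $W$ consist of the $p$-tuples of hyperedges. Two tuples are related if their hyperedges intersect in every coordinate.

For a hypergraph of the first kind, choose equally many hyperedges inside each half, at least a $1/2-\varepsilon$ fraction in each. The $2^p$ products of these two families cover at least a $(1-2\varepsilon)^p\ge1-\eta$ fraction of $W$, and they satisfy (Y).

For the second kind, we show by induction on $p$ that any two sets of density above $p\varepsilon$ contain a related pair. If $p=1$ and there is no such pair, the unions of the two sets of hyperedges are disjoint. One union then has at most half of the vertices, which is impossible. If $p>1$, then in each of the two sets more than an $\varepsilon$ fraction of the possible first coordinates have a fiber of density above $(p-1)\varepsilon$. Choose two intersecting first coordinates of this kind, one for each set, and apply the induction hypothesis to their fibers.
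\end{proof}

Suppose that $1/\alpha+1/\beta>1$. Choose $Q=2^p$ and an integer $f$ with
\[
1-1/\beta<f/Q<1/\alpha .
\]
Then $0<f<Q$ and $\gamma=Q/(Q-f)>\beta$. Next choose an integer $L$ with $\lfloor\gamma(L-2)\rfloor\ge\beta L$, and then $\eta>0$ with $\alpha(f/Q+\eta L)<1-2\eta$. All these numbers are constants. For an input $(W,\sim)$ of Lemma~\ref{lem:parts}, put
\[
N=n^{L-1},\qquad \Lambda=L(n+N),\qquad \tau=L\Lambda,\qquad d=\lfloor1+\eta Ln+fn/Q\rfloor .
\]
We may assume that $n$ is large, so that $\alpha d<(1-2\eta)n$. The map is built from three types of gadgets.

There is a \textbf{gate} $g(u,l)$, a single vertex, for each $u\in W$ and each layer $l=1,\dots,L$. A private path of $N$ attackers is attached to each gate of layer $1$. The gates of layer $L$ are targets, and isolated targets are added so that $|T|=|A|$.

For each ordered pair $u\sim v$ and each $l<L$, a \textbf{tunnel} joins $g(u,l)$ to $g(v,l+1)$. It is a sequence of $\Lambda+n$ groups of $N+n$ vertices. Consecutive groups are completely joined, the first group is joined to $g(u,l)$, and the last group is joined to $g(v,l+1)$. Fewer than $n$ defenders cannot slow down $N$ attackers inside a tunnel.

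Finally, one vertex, the \textbf{hub}, is adjacent to all gates. The instance has polynomial size and a formation of width one.

\begin{theorem}\label{thm:hard}
Assume SSEH. If $1/\alpha+1/\beta>1$, then $\textsc{Gap}(\alpha,\beta)$ is NP-hard.
\end{theorem}
\begin{proof}
\emph{Case (N).} Let there be fewer than $(1-2\eta)n$ defenders. Put $s_l=1+(l-1)(\Lambda+n+N)$. We show that in round $s_l$ the attackers can enter more than $\eta n$ gates of layer $l$, each with the first member of a crowd of $n^{L-l}$ attackers that can follow one per round. For $l=1$ they use the gates without a defender.

Suppose that this has happened in layer $l<L$. A crowd keeps its gate occupied while it passes, so no defender can interrupt it. It places $n^{L-l-1}$ attackers in the first group of each outgoing tunnel, which takes at most $N$ rounds. These smaller crowds move one group per round, and they all wait in the last groups before round $s_{l+1}$. By (N), at most $\eta n$ gates of layer $l+1$ have no crowd in front of them. Hence more than $\eta n$ gates have a crowd and no defender, and one crowd enters each of them.

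A target is therefore entered in round $s_L\le L\Lambda$. This shows that $\hold(\lfloor\alpha d\rfloor)<\tau$.

\emph{Case (Y).} The defenders keep the hub occupied, as well as every gate $g(u,l)$ with $u$ outside the parts. An attacker that starts at a gate of $C_i$ can then visit only gates of $C_i$. There remain enough defenders for $f$ squads of size $|C_1|$.

Each part has a \emph{line}, which is a layer that its attackers have not yet reached. Initially all lines are at layer $2$. The game is divided into phases of $\Lambda$ rounds. In each phase the next $Q-f$ parts in cyclic order are \emph{open}, and the other $f$ parts are \emph{closed}. The squads start on the lines of the parts that are closed in the first phase. We maintain the following invariant between phases: the gates of each part on its line are either all occupied by a squad, or cannot be entered by an attacker in the next $n$ rounds.

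At the start of a phase, the line of each open part moves one layer forward. Its attackers must cross a whole tunnel to reach the new line. This takes more than $\Lambda+n$ rounds, so the invariant holds for this part at the end of the phase.

The squad of a part that remains closed stays where it is. The squads of the newly opened parts move to the lines of the newly closed parts. In each round, one released defender steps onto the hub while the occupant of the hub steps onto one of the new gates. The hub is never free, and the transfer takes at most $n$ rounds. By the invariant it finishes in time.

In $\lfloor\gamma(L-2)\rfloor$ phases each part is open at most $L-2$ times, so no line passes layer $L$. Thus $\hold(d)\ge\lfloor\gamma(L-2)\rfloor\Lambda\ge\beta\tau$.
\end{proof}

The cases $\alpha=1$ and $\beta=1$ are included. Under SSEH and $\mathrm{P}\ne\mathrm{NP}$, a constant-factor approximation must therefore relax both the number of defenders and the time.

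\section{TARGET ALLOCATION}\label{sec:alloc}

All strategies in this section are computed before the game starts. They prescribe a vertex for each defender at each time and never consult the moves of the attackers.

\subsection{Retreat Allocation}

We read the price $x_v$ as the number of rounds for which the attackers should be kept waiting in front of $v$. For $v\notin U$, let $e(v)$ be the minimum of $\ell(P)+x(P)$ over the paths $P$ in $G-U$ that start next to $U$ and end in $v$. For $u\in U$, let $e(u)=a(u)$. Then
\begin{equation}\label{eq:step}
e(v)\le e(u)+1+x_v\qquad\text{for every edge $uv$ with $v\notin U$.}
\end{equation}
An attacker is \emph{early} if it stands on a vertex $v$ at a time $s<e(v)$. The \emph{window} of $v\notin U$ consists of the $x_v$ times $s$ with $e(v)-x_v\le s<e(v)$. For $q=1$ the windows form the cut over time of \cite{FF58}.

\begin{lemma}\label{lem:window}
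Let $\cP$ be an optimal $q$-packing with its prices.
\begin{itemize}
\item[\textup{(a)}] When an attacker is early for the first time, it has just entered a vertex outside $U$ during the window of that vertex.
\item[\textup{(b)}] If $(v_1,v_2,\dots)\in\cP$, then $e(v_i)=o(v_1)+i+x_{v_1}+\dots+x_{v_i}$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) No attacker is early at time $0$ or inside $U$. Suppose that an attacker is first early at time $s$, on $v\notin U$. At time $s-1$ it stood on a vertex $u$ with $e(u)\le s-1$. So $u\ne v$, and \eqref{eq:step} gives $e(v)-x_v\le s$.

(b) The right side is the value of $\ell+x$ on the first $i$ vertices of the route. A path to $v_i$ of smaller value, followed by the rest of the route, would contain a route to the same target that violates~\eqref{eq:dual}.
\end{proof}

Now let $q=1$. Every nonempty window belongs to a vertex on a route of $\cP$. By part (b), the windows on one route follow each other in time, and the pauses between them are long enough to walk from one vertex to the next. One defender can therefore serve them all.

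For a route $P=(v_1,v_2,\dots)\in\cP$, put $e_0=o(v_1)$ and $e_i=e(v_i)$. Then $e_i=e_{i-1}+1+x_{v_i}$ and $e_{|P|}=H$. In the \emph{retreat}, the defender of $P$ stands
\begin{equation}\label{eq:schedule}
\text{on $v_i$ at all times $s$ with } e_{i-1}\le s<e_i .
\end{equation}
Algorithm~\ref{alg:retreat} chooses the horizon for a team of $k$ defenders.

\begin{algorithm}[ht]
\KwData{$G$, $A$, $U$, $T'$ and the number $k$ of defenders}
\KwResult{a schedule for at most $k$ defenders}
\eIf{there are no $k+1$ disjoint routes}{
  place defenders permanently on a smallest set of vertices that meets all routes\;
}{
  $\cP=$ a cheapest family of $k$ disjoint routes\;
  $x=$ prices for $q=1$ and $H=c_{k+1}-c_k$\;
  \For{$P\in\cP$}{
    let one defender walk along $P$, staying $1+x_v$ time steps on each vertex $v$\;
  }
}
\caption{Retreat allocation}\label{alg:retreat}
\end{algorithm}

\begin{theorem}\label{thm:retreat}
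Let $\cP$ be an optimal $1$-packing for the horizon $H$. Suppose that each of its routes has a defender on its first vertex $v_1$ at time $o(v_1)$. Then the schedule~\eqref{eq:schedule} is never obstructed, and no attacker enters $T'$ in the first $H-1$ rounds. In particular, $\hold(k)\ge R(k)$ in every instance, and Algorithm~\ref{alg:retreat} attains this bound.
\end{theorem}
\begin{proof}
The defenders cross at most one edge per round, and they do not meet because their routes are disjoint. We show by induction on $s\le H-1$ that no attacker is early up to time $s$ and that the schedule is kept up to time $s$. This is clear for $s=0$.

Suppose that an attacker becomes early in round $s$. By Lemma~\ref{lem:window}(a), it enters a vertex $v$ during its window. Thus $x_v>0$, so $v=v_i$ on some route of $\cP$, and $e_{i-1}+1\le s<e_i$. By~\eqref{eq:schedule}, a defender stands on $v_i$ at time $s-1$, so the attacker cannot enter it.

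A defender is due to move to $v_i$ in round $s$ only if $s=e_{i-1}<e(v_i)$. An attacker on $v_i$ would be early, so the vertex is free. This completes the induction. By~\eqref{eq:dual} we have $e(t)\ge H$ for every $t\in T'$, and the first claim follows.

If $R(k)$ is finite, take $H=R(k)+1$. Since $R$ is non-decreasing, $jH-c_j$ is largest at $j=k$. Hence a cheapest family of $k$ disjoint routes is an optimal $1$-packing. If $R(k)=\infty$, Menger's theorem gives at most $k$ vertices that meet all routes. Defenders on these vertices protect $T'$ forever.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $1/\alpha+1/\beta\le1$, and let the attackers have a formation of width $\lambda$. With $\lambda\lfloor\alpha d\rfloor$ freely placed defenders, Algorithm~\ref{alg:retreat} holds for at least $\hold(d)/\beta$ rounds. Consequently, $\textsc{Gap}(\alpha,\beta)$ is solvable in polynomial time if $1/\alpha+1/\beta\le1$, and under SSEH it is NP-hard otherwise.
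\end{corollary}
\begin{proof}
For $j=\lfloor\alpha d\rfloor+1$ we have $1-d/j\ge1-1/\alpha\ge1/\beta$. Theorem~\ref{thm:upper} gives $R(\lambda\lfloor\alpha d\rfloor)\ge\hold(d)/\beta$, and Theorem~\ref{thm:retreat} applies. For $\lambda=1$, the test $R(\lfloor\alpha d\rfloor)\ge\tau$ decides $\textsc{Gap}(\alpha,\beta)$. The hardness is Theorem~\ref{thm:hard}.
\end{proof}

\subsection{Allocation from Given Positions}\label{sec:camps}

In the \emph{separated} scenarios of \cite{IS17}, the teams start in two distinct areas, and the defenders must first race to their posts. We treat such instances when the areas are far enough apart. No formation is needed here.

Idle teammates are no obstacle to a plan in which agents are interchangeable. A joint move of the active agents splits into cycles and \emph{trains}, where a train is a sequence of agents each of which follows the previous one. If the head of a train is due to enter the vertex of an idle teammate, the whole train waits instead. All its destinations are then already occupied. We regard their occupants as the active agents and the last agent of the train as idle. This modification only omits moves.

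\begin{lemma}\label{lem:deploy}
Let $F$ be a rooted tree, and let $\dep(v)$ be the distance from its root to $v$. Suppose that a team occupies a set $X$ of vertices of depth at most $\rho$, and let $Y$ be a set of $k$ vertices, where $1\le k\le|X|$. Put $s_v=\dep(v)+\rho+k-1$. In the absence of opponents, the team can move in $F$ so that
\begin{itemize}
\item no agent enters a vertex $v$ after move $s_v$ or leaves it after move $s_v+1$;
\item every $v\in Y$ is occupied after move $s_v$, and its occupant stays there.
\end{itemize}
Such a plan can be computed in polynomial time.
\end{lemma}
\begin{proof}
Form a network with nodes $(v,s)$ for $0\le s\le s_v$. It has an arc from $(v,s)$ to $(w,s+1)$ if $w=v$ or $vw$ is an edge of $F$. We seek $k$ disjoint paths from $X\times\{0\}$ to the nodes $(v,s_v)$ with $v\in Y$.

Let $Z$ be a set of fewer than $k$ nodes. There are $u\in X$ and $w\in Y$ such that $Z$ contains no copy of $u$ or $w$. For $i=0,\dots,k-1$, consider the walk that waits $i$ steps at $u$, follows the path of $F$ to $w$, and waits there. It reaches each vertex $v$ of this path by step $k-1+\rho+\dep(v)$, so it lies in the network. The $k$ walks share only copies of $u$ and $w$. Hence one of them avoids $Z$, and Menger's theorem gives the required paths.

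If two paths exchange places along an edge, let both wait and exchange their continuations. Each of the $k$ active agents follows one path and stops at its end. The other agents are idle and are handled as above.
\end{proof}

\begin{theorem}\label{thm:camps}
Let $G$ be connected, and let $d<j\le|A|$. Suppose that all attackers start within distance $\rho$ of a vertex $z_A$. Let the \emph{camp} be the ball of radius $\rho$ around a vertex $z_D$ whose distance from $z_A$ exceeds $4\rho+j$.

If some $d$ defenders that start in the camp can hold for $\theta$ rounds, then $j-1$ defenders on any given vertices of the camp can hold for at least
\[
(1-d/j)\,\theta-2\rho-j
\]
rounds, provided that they may make $4\rho+2j+1$ moves before the first round. Their schedule is computable in polynomial time and does not depend on $\theta$.
\end{theorem}
\begin{proof}
Let $p(v)$ and $r(v)$ be the distances of $v$ from $z_A$ and $z_D$, respectively. Note that $p(v)\le a(v)+\rho$. Put
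\[
U=\{v: r(v)-p(v)>2\rho+j\},\qquad T'=T\setminus U .
\]
The set $U$ contains $A$ and $z_A$, and it is disjoint from the camp. The difference $r-p$ does not decrease along a shortest path towards $z_A$, and it does not increase along a shortest path towards $z_D$. So $U$ is spanned by a shortest-path tree $F_A$ rooted at $z_A$, and $V\setminus U$ is spanned by a shortest-path tree $F_D$ rooted at $z_D$. Let $R=R(j-1)$ for this choice of $U$ and $T'$.

\emph{The $j-1$ defenders protect $T'$ for $R$ rounds.} Let $Y$ be the set of initial posts in Algorithm~\ref{alg:retreat} for $k=j-1$. The defenders move to $Y$ by Lemma~\ref{lem:deploy} in $F_D$. A vertex $v\notin U$ has $r(v)\le a(v)+3\rho+j$. Hence the last move of this deployment that involves $v$ has number at most
\[
r(v)+\rho+j-1\le a(v)+4\rho+2j-1 .
\]
Because of the head start, it is made by time $a(v)-2$.

No attacker is on $v$ before time $a(v)$. The retreat needs a vertex $v_i$ only from time $e_{i-1}\ge o(v_1)+i-1\ge a(v_i)-1$. Thus the deployment interferes with neither the attackers nor the retreat, and all posts are reached in time. Unused defenders are idle teammates. Theorem~\ref{thm:retreat} now applies, or Menger's theorem if $R=\infty$.

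\emph{The number $R$ is large enough.} Assume that $R$ is finite, and take $j$ disjoint routes of length at most $R+1$. Attach the first vertex $v_1$ of each of them to $F_A$ as a leaf, at a neighbor $u\in U$ with $a(u)=o(v_1)$. In the enlarged tree, $\dep(v_1)\le o(v_1)+\rho+1$, and every vertex $v$ satisfies
\[
r(v)\ge\dep(v)+2\rho+j-1 .
\]
The attackers move to the $j$ new leaves by Lemma~\ref{lem:deploy}. They enter $v$ no later than in round $\dep(v)+\rho+j-1\le r(v)-\rho$. The $d$ defenders have no head start, so none of them is on $v$ before time $r(v)-\rho$. Since the attackers move first, they are not obstructed.

Each route $P$ therefore has an attacker on its first vertex by time $o(v_1)+2\rho+j$, and the deployment no longer uses $P$. From then on this attacker advances whenever no defender is on $P$. If no target is entered in $\theta$ rounds, then $P$ is blocked in at least
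\[
\theta-(o(v_1)+2\rho+j)-(|P|-1)\;\ge\;\theta-R-2\rho-j
\]
rounds. Summing over the routes gives $j(\theta-R-2\rho-j)\le d\theta$. Hence $R\ge(1-d/j)\theta-2\rho-j$.

\emph{Targets in $U$ are far enough.} Let $t\in T\cap U$. The same deployment with $Y=\{t\}$ brings an attacker to $t$ by time $p(t)+\rho\le a(t)+2\rho$, without obstruction by the $d$ defenders. So $a(t)>\theta-2\rho$, and no attacker can reach $t$ within the claimed number of rounds.
\end{proof}

\subsection{Allocation with Abandoned Targets}

We return to free placement and $U=A$. If not all targets can be held until the time limit, the defenders must decide which ones to abandon. We use the prices $y_t$ of a $q$-packing for this. The parameter $q$ says roughly how many targets one defender is worth.

The analysis needs the following theorem of Chen et al.\ \cite{CKLRSV07}. Consider a directed graph with sinks and with demands at its vertices. Suppose that a flow carries all demands to the sinks so that at most one unit passes through each vertex, counting its own demand. Then at least one third of the total demand can be carried under the same capacities by a \emph{confluent} flow, that is, a flow that leaves each vertex along at most one arc.

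Let $\tau$ be the time limit, and let the attackers have a formation of width $\lambda$ and depth $h$. Choose an integer $\sigma$ with $1\le\sigma\le\min(\tau,h)$, and put
\[
H=\tau+2\sigma,\qquad\kappa=\tau/\sigma+4 .
\]
For $q=1,\dots,\sigma$, compute an optimal $q$-packing $\cP_q$ for the horizon $H$ and the whole set $T$. Call $q$ \emph{heavy} if $|\cP_q|\ge6\lambda\kappa dq$. If every $q$ is heavy, no defenders are used. Otherwise take the least $q$ that is not heavy, with its prices, and abandon the targets in
\[
X=\{t\in T: y_t\ge\sigma\}.
\]
The defenders carry out the retreat for $T'=T\setminus X$ and the horizon $\tau+1$.

\begin{theorem}\label{thm:loss}
Let the attackers have a formation of width $\lambda$ and depth $h$. Let $d\ge1$, $1\le\sigma\le\min(\tau,h)$ and $\kappa=\tau/\sigma+4$. The strategy above is computable in polynomial time and uses at most $6\lambda\kappa^2d$ freely placed defenders. For every assignment, it allows at most
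\[
12\lambda\kappa\cdot\loss(d,\tau+4\sigma)
\]
captures in the first $\tau$ rounds.
\end{theorem}
\begin{proof}
Write $K=\loss(d,\tau+4\sigma)$. We first show that
\begin{equation}\label{eq:heavy}
K\ge\frac{|\cP_q|}{6\lambda}\ge\kappa dq\qquad\text{for every heavy $q$.}
\end{equation}
At least $|\cP_q|/\lambda$ routes of $\cP_q$ start at entries of one class. Direct their edges towards the targets. By Lemma~\ref{lem:window}(b) and~\eqref{eq:dual}, the integer $e$ increases along every arc and stays between $1$ and $H$. So every directed path has at most $H$ vertices.

Reverse the arcs, add a private sink behind each entry at which one of these routes starts, and put demand $1/q$ at the last vertex of each route. The routes form a flow with at most one unit through each vertex. The confluent flow theorem gives disjoint trees rooted at entries of the chosen class. They have depth at most $H$, and we can mark at most $q$ targets in each so that at least $|\cP_q|/(3\lambda)$ targets are marked in total.

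Since $q\le h$, the trees and their queues form disjoint tracks. Each convoy needs at most $H+q-1<\tau+3\sigma$ advances. By Lemma~\ref{lem:convoy}, at most $d(\tau+4\sigma)/\sigma=\kappa d$ convoys are unfinished after $\tau+4\sigma$ rounds. Hence $K\ge|\cP_q|/(3\lambda)-\kappa dq$, which implies~\eqref{eq:heavy}.

Next, for any $q$, define $X$ from the prices of $\cP_q$ as above. Since $\Phi\le H|\cP_q|$, equation~\eqref{eq:value} gives
\begin{equation}\label{eq:budget}
q\sum_v x_v+\sigma|X|\le\kappa\sigma|\cP_q| .
\end{equation}
By~\eqref{eq:dual}, every route $P$ that ends outside $X$ satisfies
\begin{equation}\label{eq:outside}
\ell(P)+x(P)\ge\tau+\sigma+1 .
\end{equation}

\emph{Case 1: $q$ is the least value that is not heavy.} The routes of the retreat are disjoint, end outside $X$, and have length at most $\tau+1$. By~\eqref{eq:outside}, each of them has $x(P)\ge\sigma$. By~\eqref{eq:budget}, there are at most $\kappa|\cP_q|/q<6\lambda\kappa^2d$ of them.

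By Theorem~\ref{thm:retreat}, only targets in $X$ are captured within $\tau$ rounds. If $q=1$, then $y=0$ and $X$ is empty. If $q\ge2$, then $q-1$ is heavy, and \eqref{eq:budget} and \eqref{eq:heavy} give
\[
|X|\le\kappa|\cP_q|<6\lambda\kappa^2dq\le12\lambda\kappa\cdot\kappa d(q-1)\le12\lambda\kappa K .
\]

\emph{Case 2: every $q$ is heavy.} Take $q=\sigma$. By~\eqref{eq:outside}, an attacker that captures a target outside $X$ within $\tau$ rounds is early. By Lemma~\ref{lem:window}(a), it has stood on some vertex during its window. There are at most $\sum_v x_v$ such pairs of a vertex and a time, and each is used by at most one attacker. So even without defenders the number of captures is at most
\[
|X|+\sum_v x_v\le\kappa|\cP_\sigma|\le6\lambda\kappa K .\qedhere
\]
\end{proof}

For example, suppose that $0<\varepsilon\le1$ and that $\sigma=\varepsilon\tau/4$ is a positive integer not exceeding $h$. Then $O(\lambda d/\varepsilon^2)$ defenders lose at most $O(\lambda/\varepsilon)$ times as many targets in $\tau$ rounds as the best $d$ defenders lose in $(1+\varepsilon)\tau$ rounds.

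\section{EVALUATION ON GRID MAPS}

We compare the retreat analytically with defenders that never move. This is the state in which a single-stage allocation ends once its defenders have arrived. The map is a 4-connected grid with orthogonal rooms.

Let $w\ge2$ and $N=w^2$. The grid has columns $-(N+w),\dots,N+w$ and rows $0,\dots,Y$, where $Y=(N+1)(w+1)$. The attackers fill row $0$, and the targets fill row $Y$. For $i=1,\dots,N$, row $i(w+1)$ is a wall with two openings. One is a \emph{door} of one cell in column $0$. The other is a \emph{gap} of $w$ cells, at the right end for odd $i$ and at the left end for even $i$. The walls separate rooms $0,\dots,N$ with $w$ rows each. The map has $\Theta(w^5)$ cells.

\begin{theorem}\label{thm:grid}
On this map, one freely placed retreating defender holds for at least $2w^4$ rounds. No placement of fewer than $w$ stationary defenders holds for $8w^3$ rounds.
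\end{theorem}
\begin{proof}
The route through all doors shows that $c_1=Y$. Consider two disjoint routes and the cells in which they first meet a given wall. At most one of these cells is the door. So the sum of their column numbers is at least $N+1$ for an odd wall and at most $-(N+1)$ for an even wall. Between two consecutive walls, the routes therefore make at least $2(N+1)$ horizontal steps together. It follows that $c_2\ge2Y+2(N^2-1)$ and $R(1)\ge2N^2$. Theorem~\ref{thm:retreat} gives the first claim.

For the second claim, divide the winding corridor through the gaps into $w$ disjoint lanes. Regard rows $0$ and $Y$ as walls $0$ and $N+1$. Lane $k$ crosses even walls in column $-(N+k)$ and odd walls in column $N+w+1-k$. It runs along the $k$-th row of each even room and the $(w+1-k)$-th row of each odd room.

Some lane contains no defender. It meets column $0$ once in each room, and these cells cut it into $N+2$ pieces of length at most $2N+4w$. Consecutive such cells are also joined through a door by a vertical segment of length at most $2w$. At most $w-1$ of the $N$ segments contain a defender. The attacker at the start of the lane uses the free segments and otherwise follows the lane. It reaches a target within
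\[
2wN+(w+1)(2N+4w)=4w^3+6w^2+4w\le8w^3
\]
rounds.
\end{proof}

\section*{CONCLUDING REMARKS}

A minimum cut over time can be staffed by one walking agent per flow path. This gives a multi-stage strategy for time-limited APP that needs only a minimum-cost flow computation. For freely placed defenders and formations of width one, its trade-off between team size and time is the best possible in polynomial time, assuming SSEH and $\mathrm{P}\ne\mathrm{NP}$.

Several questions remain. The hardness proof uses vertices of large degree, so a better trade-off may exist on grids. The constants in Theorem~\ref{thm:loss} are not optimized, and its bounds deteriorate for shallow formations. Theorem~\ref{thm:camps} does not cover teams that start intermixed. Finally, our comparisons with optimal play use the fact that the assignment is hidden. We do not know how much a time-limited defense can gain from knowing it.

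\end{document}
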